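# A universal upper bound on the backward transfer entropy of bivariate signal-response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward transfer entropy measures what a response knows about the past of its signal, and it bounds from below the irreversibility of their time-series. We ask how large it can be. For stationary diffusions without feedback, with one signal variable, one response variable, locally Lipschitz coefficients and nonvanishing signal noise, we prove that it is bounded by an absolute constant. The constant depends neither on the model nor on the observational time $\tau$, and its origin is the crossing of trajectories in the plane. For an Ornstein-Uhlenbeck signal with relaxation time $t_{rel}$, we show that the supremum over all such responses is $\ln(1+\theta)/\theta$ up to constant factors, where $\theta=\tau/t_{rel}$. The basic linear response model reaches only the order $1/(1+\theta)$. With two response variables the supremum is infinite at every $\tau$.

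## I. INTRODUCTION

A variable $y$ driven by a fluctuating signal $x$ keeps a trace of values that the signal has already left. The backward transfer entropy [1,2] quantifies this trace as a conditional mutual information,
$$T\equiv T_{y\to x}(-\tau)=I(x_0;y_\tau\,|\,x_\tau).$$
Auconi, Giansanti and Klipp [1] proved that, without feedback, $T$ is a lower bound on the conditional mapping irreversibility, $\varPhi^{y|x}_\tau\ge T$. They also stressed the difference between a Bayesian network postulated in discrete time [3] and one obtained by sampling a continuous dynamics.

Their two examples show a peak of $T$ at intermediate $\tau$. In the linear example the irreversibility diverges as $\tau\to0$, while $T$ vanishes. Could a better choice of nonlinear response raise the peak at will, or move it to arbitrarily long times? In discrete time it could, since $y_{t+\tau}=x_t$ is a perfect delay line.

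The upper bounds that we know of do not answer this question. Thermodynamic bounds limit the information of a sensor by its dissipation [1,4,5], which is unrestricted here. Memory capacity bounds limit it by the dimension of the system [6–9], but they concern linear readouts, and a single real number can store a whole history in its digits [10]. Decay rates for time-lagged information, as in [11], refer to one fixed process and are not uniform over responses.

We show that continuous time changes the answer. For every stationary signal-response diffusion in two variables, under the regularity assumptions of section II.A,
$$T_{y\to x}(-\tau)\le C_*, \tag{1}$$
where $C_*$ is an absolute constant. This is our main result. The constant given by the proof is large, and we do not determine the best one.

For an Ornstein-Uhlenbeck (OU) signal we find the dependence on $\tau$ as well. The supremum $T^*(\tau)$ of $T$ over all scalar responses satisfies
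$$c\,\frac{\ln(1+\theta)}{\theta}\le T^*(\tau)\le C\,\frac{\ln(1+\theta)}{\theta},\qquad \theta=\frac{\tau}{t_{rel}}, \tag{2}$$
with absolute constants $c,C>0$.

The mechanism is topological, as in the Poincaré-Bendixson theorem. Trajectories with different histories are forced to meet, and a Markov process cannot tell them apart afterwards. Crossing arguments for planar Markov processes are classical [12], and planarity is known to accompany return-point memory in hysteresis [13]. We have not found them used to bound an information flow.

Section II.A fixes the setting and bounds the memory of a response by the frequency of records of the signal. Section II.B derives Eq. 1. Section II.C treats the linear model, Eq. 2, and responses with two variables. The Discussion examines the hypotheses, and three appendices contain the longer proofs.

## II. RESULTS

### A. Memory of trajectories in the plane

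#### 1. Setting

We consider the signal-response models of [1], in the Ito representation:
$$dx=g_x(x)\,dt+h_x(x)\,dW_x,\qquad dy=g_y(x,y)\,dt+h_y(x,y)\,dW_y. \tag{3}$$
We assume throughout that:

- the state $z=(x,y)$ lives on a product of two open intervals, which no solution leaves in finite time;
- the coefficients are locally Lipschitz and $h_x>0$, while $h_y$ may vanish;
- $(z_t)_{t\in\mathbb R}$ is a stationary solution, with $z_0\sim\nu$ and $x_0\sim\mu$.

Both examples of [1] satisfy these assumptions.

We use the following standard facts [14,15]. The process is strong Markov, and its law $P_z$ is weakly continuous in the starting point $z$. The signal is recurrent and reversible, and its scale function is onto $\mathbb R$. Its transition kernel is $K_t(x,d\xi)=p_t(x,\xi)\mu(d\xi)$, with $p_t$ positive, symmetric and jointly continuous. The kernel converges to $\mu$ in total variation as $t\to\infty$.

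We write $x[s,t]$ for the range of the signal during $[s,t]$, $H_\xi$ for the hitting time of $\xi$, and $\|\cdot\|$ for the total variation distance $\sup_B|\cdot(B)|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathsf P$ be the law of $(x_0,z_\tau)$, and let $\mathsf Q(d\xi,dz)=\nu(dz)K_\tau(x,d\xi)$. By reversibility of the signal, the stochastic backward transfer entropy of [1] and its average are
$$T^{st}=\ln\frac{d\mathsf P}{d\mathsf Q}(x_0,z_\tau),\qquad T=E\,T^{st}.$$
The existence of this density is part of Theorem 1.

#### 2. Estimates on the signal

Let $R_t(\xi)=P(\xi\in x[0,t])$. By stationarity, $R_{kt}\le kR_t$ for every integer $k\geq1$. For $\delta=1/n$ define
$$\rho_n=P\big(x[-\delta,0]\not\subset x[0,1]\big).$$
This is the probability that a block of length $\delta$ sets a record which still stands one unit of time later.

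**Lemma 1.** For every signal and all $t,u,\ell>0$:

(a) $p_t(\xi,\xi)R_t(\xi)\le1$;

(b) $P\big(p_t(x_0,x_t)R_t(x_0)\le\ell\big)\le3\sqrt\ell$;

(c) $E\|K_t(x_0,\cdot)-K_t(x_u,\cdot)\|\le4(u/t)^{1/4}$;

(d) $\rho_n\le\sqrt{8/n}$.

The proof is in Appendix A.

#### 3. Crossings and records

The dimension of the response enters only through the next lemma, which is a form of the nonplanarity of the graph $K_{3,3}$.

**Lemma 2.** Let $\Sigma=[a,b]\times\mathbb R$ with $a<b$. For $i=1,2,3$, let $\Gamma_i\subset\Sigma$ be a curve that meets both sides of $\Sigma$, and let $\alpha_i\subset\Sigma$ be a curve from a common point to $\Gamma_i$. Then $\Gamma_i$ meets $\alpha_j\cup\Gamma_j$ for some $i\ne j$.

*Proof.* We may assume that the $\Gamma_i$ are disjoint. Each contains a simple arc that joins the two sides and touches them only at its ends. By the Jordan curve theorem one of the three arcs, say the $i$-th, separates the other two within $\Sigma$. The connected set $\Gamma_j\cup\alpha_j\cup\alpha_k\cup\Gamma_k$ contains those two arcs, so it meets the $i$-th. ∎

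Fix $\delta=1/n$. A *test* is a Borel function $f(\xi,\xi',z)$, continuous in $z$ and bounded between two positive constants, such that
$$\int f(\xi,\xi',z)K_\delta(\xi,d\xi')\le1\qquad\text{for all }\xi,z.$$
If $z$ is unrelated to the step $\xi\to\xi'$, then $\ln f$ has nonpositive mean. A positive mean is evidence that $z$ remembers the step.

For a word $\omega=(\omega_0,\dots,\omega_j)$, a trajectory $Z=(z_t)_{t\geq0}$ and a lag $s$, the accumulated evidence is
$$\Pi(\omega,Z,s)=\prod_{k=1}^jf(\omega_{k-1},\omega_k,z_{s+k\delta}).$$

**Lemma 3.** Let $1\le j\le n$, $\Delta=j\delta$ and $\omega=(x_0,x_\delta,\dots,x_\Delta)$. Let $m\ge2$ be an integer. Let $s$ be independent of the process and uniform on an interval $J\subset[3,5]$ of length at least $1/m$. Then, for every test,
$$P\big(x[0,\Delta]\subset x[\Delta,2]\ \text{ and }\ \Pi(\omega,Z,s)>m^{32}\big)\le 21/m .$$

The evidence could otherwise grow exponentially in $j$. The lemma says that a stretch of signal is almost erased once the signal has swept its range again. It is proved in Appendix B, and it leaves only the records to be remembered.

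**Proposition 1.** Let $2\le n\le N$ be integers and let $f\le N$ be a test. If $J\subset[3,5]$ is an interval of length at least $1/N$, then
$$\frac1{|J|}\int_JE\ln f(x_{-\delta},x_0,z_s)\,ds\le120\Big(\rho_n+\frac1n\Big)\ln N. \tag{4}$$

*Proof.* Take $s$ uniform on $J$ and put $f_k=f(x_{(k-1)\delta},x_{k\delta},z_{s+k\delta})$ for $k=1,\dots,n$. By stationarity, the left side of Eq. 4 is $\frac1nE\sum_k\ln f_k$.

Call block $k$ *exposed* if $x[(k-1)\delta,k\delta]\not\subset x[k\delta,2]$. The number $M$ of exposed blocks has mean at most $n\rho_n$. The other blocks form at most $M+1$ runs. If the blocks $i+1,\dots,j$ form a run, backward induction gives $x[i\delta,j\delta]\subset x[j\delta,2]$.

Apply Lemma 3 with $m=N^3$ to every pair $i<j$, after a time shift by $i\delta$. Outside an event of probability $21n^2/N^3\le21/n$, every run contributes at most $96\ln N$ to the sum. Every exposed block contributes at most $\ln N$. On the exceptional event the whole sum is at most $n\ln N$. Hence
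$$E\sum_k\ln f_k\le(97n\rho_n+117)\ln N.\qquad∎$$

### B. The upper bound for signal-response models

**Theorem 1.** There is an absolute constant $C$ such that, for every model of section II.A and every $\tau>0$, $\mathsf P$ has a density with respect to $\mathsf Q$ and
$$P(T^{st}>\lambda)\le Ce^{-\lambda/12}\qquad(\lambda\ge0). \tag{5}$$
In particular Eq. 1 holds. Moreover, for each fixed signal, $T^*(\tau)\to0$ as $\tau\to\infty$.

*Proof.* Choose the unit of time so that $\tau=3$.

*Step 1: the last increment can be resampled.* Let $\mathsf P^s$ be the law of $(x_0,z_s)$. Define a smoothed law by
$$\mathsf P^s_\epsilon(G)=E\big[K_\epsilon G(x_{-\epsilon},z_s)\big],$$
where $K_\epsilon$ acts on the first argument of $G(\xi,z)$. In this law $x_0$ is replaced by a fresh sample started from $x_{-\epsilon}$. Path continuity gives $\mathsf P^s_\epsilon\to\mathsf P^s$ weakly as $\epsilon\to0$. Stationarity and Lemma 1(c) give
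$$\|\mathsf P^{s+u}_\epsilon-\mathsf P^s_\epsilon\|\le4(u/\epsilon)^{1/4}. \tag{6}$$
We claim that
$$\|\mathsf P^s-\mathsf P^s_{1/n}\|\le Cn^{-1/5}\qquad(3\le s\le4,\ n\ge1). \tag{7}$$

Let $n\ge2$, $\delta=1/n$, and let $G$ be continuous with values in $[0,1]$. Put
$$F(\xi,\xi',z)=K_\delta G(\xi',z)-K_{2\delta}G(\xi,z),\qquad D=\mathsf P^s_\delta(G)-\mathsf P^s_{2\delta}(G).$$
For $0\le u\le n^{-2}$, Eq. 6 gives
$$EF(x_{-\delta},x_0,z_{s+\delta+u})=\mathsf P^{s+u}_\delta(G)-\mathsf P^{s+u}_{2\delta}(G)\ge D-8n^{-1/4}.$$
With $\kappa=n^{-1/4}/2$, the function $f=1+\kappa F$ is a test, and $\ln f\ge\kappa F-\kappa^2$. Apply Proposition 1 with $N=n^2$ and $J=[s+\delta,s+\delta+n^{-2}]$. By Lemma 1(d),
$$\kappa(D-8n^{-1/4})-\kappa^2\le Cn^{-1/2}\ln n .$$
So $D\le Cn^{-1/5}$. Continuous functions determine the total variation, hence $\|\mathsf P^s_{1/n}-\mathsf P^s_{2/n}\|\le Cn^{-1/5}$. Summing this bound over $2n,4n,8n,\dots$ proves Eq. 7.

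*Step 2: the resampled law cannot concentrate.* Let $U$ be the set of $(\xi,z)$ with $p_3(\xi,x)R_3(\xi)\le1/n$. Lemma 1(b) gives $\mathsf P(U)\le3n^{-1/2}$. For any Borel set $B$, the Cauchy-Schwarz inequality gives
$$\mathsf P^3_{1/n}(B\setminus U)^2\le\int p_{2/n}(\xi,\xi)R_3(\xi)\,\mu(d\xi)\ \cdot\iint_{B\setminus U}\frac{\mu(d\xi)\nu(dz)}{R_3(\xi)}\le3n\cdot n\,\mathsf Q(B).$$
For the first factor we used $p_{2/n}(\xi,\xi)\le p_{1/n}(\xi,\xi)$, $R_3\le3nR_{1/n}$ and Lemma 1(a). Together with Eq. 7,
$$\mathsf P(B)\le Cn^{-1/5}+2n\sqrt{\mathsf Q(B)}\qquad\text{for all }n\ge1 .$$
This proves absolute continuity. For $B=\{T^{st}>\lambda\}$ we have $\mathsf Q(B)\le e^{-\lambda}$, and the choice $n=\lceil e^{5\lambda/12}\rceil$ gives Eq. 5. Integration over $\lambda$ gives Eq. 1.

*Step 3: long times.* Return to the original unit of time and let $\varepsilon(t)=E\|K_t(x_0,\cdot)-\mu\|$. Comparing the smoothed law and $\mathsf Q$ with $\mu\otimes\nu$ gives
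$$\|\mathsf P-\mathsf Q\|\le Cn^{-1/5}+\varepsilon(\tau/3n)+\varepsilon(\tau).$$
So $\|\mathsf P-\mathsf Q\|\to0$ as $\tau\to\infty$, uniformly over responses. For $\lambda>0$ we have $P(T^{st}>\lambda)\le\|\mathsf P-\mathsf Q\|/(1-e^{-\lambda})$. Dominated convergence, with Eq. 5 as the bound, gives $T^*(\tau)\to0$. ∎

### C. Applications

#### 1. The basic linear response model

Take an OU signal with unit variance and $t_{rel}=1$, and the response $\dot y=x-\beta y$ with $\beta>0$. The reversed signal $v\mapsto x_{\tau-v}$ is again an OU process, driven by a Brownian motion $W$ independent of $x_\tau$. Up to constant factors and multiples of $x_\tau$, the variables $y_\tau$ and $x_0$ are $\int_0^\infty e^{-\beta v}dW_v$ and $\int_0^\tau e^v\,dW_v$. This gives the result of [1] in the form
$$T=-\tfrac12\ln(1-\chi^2),\qquad\chi^2=\frac{4\beta}{1-e^{-2\tau}}\Big(\int_0^\tau e^{-\beta v-(\tau-v)}dv\Big)^2 .$$

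One kernel decreases and the other increases. Chebyshev's integral inequality and Cauchy-Schwarz therefore give $\chi^2\le2(1-e^{-\beta\tau})^2/(\beta\tau)$, with equality in the limit $\tau\to0$ at fixed $\beta\tau$. Maximizing over $\beta\tau$, the supremum of $T$ in this model is $0.842\ldots$ nats.

The choice $\beta=1/\tau$ gives $\chi^2\ge4e^{-2}\tau^{-1}\tanh(\tau/2)$. For $\tau\ge1$, splitting the integral at $\tau/2$ gives $\chi^2\le C(\beta e^{-\beta\tau}+e^{-\tau})\le C/\tau$. Hence
$$\frac c{1+\theta}\le\sup_\beta T\le\frac C{1+\theta}. \tag{8}$$

#### 2. The best nonlinear response

**Theorem 2.** For an OU signal, the supremum of $T$ over all responses allowed in section II.A satisfies Eq. 2 for every $\tau>0$.

The proof is in Appendix C. The upper bound follows from Proposition 1 and hypercontractivity, because a mixing signal has few standing records. At large $\theta$ the lower bound is reached by a timer that is reset whenever the signal exceeds a high threshold $b$:
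$$\dot y=1-k\,(x-b)_+\,y,\qquad k\text{ large}. \tag{9}$$
By Eqs. 2 and 8, nonlinearity gains a factor of order $\ln\theta$ at long times, and no more.

It follows that no scalar response approximates a delay line. The Gaussian distribution maximizes entropy at fixed variance, so for an OU signal every readout $\hat x$ satisfies
$$E\big(x_0-\hat x(x_\tau,y_\tau)\big)^2\ge e^{-2T^*(\tau)}\,\mathrm{Var}(x_0|x_\tau).$$

#### 3. Responses with two variables

**Theorem 3.** For every signal of section II.A and every $\tau>0$, the backward transfer entropy is unbounded over stationary responses $y\in\mathbb R^2$ that obey a smooth equation $\dot y=g(x,y)$.

*Proof.* We use the storage in digits of [10], together with a clock. Divide the range of the signal into $q$ intervals, with labels $L(x)\in\{0,\dots,q-1\}$. Fix $0<\delta<\tau$ and put $\beta=\ln(q+1)/\delta$. Consider
$$\dot\phi=1\pmod\delta,\qquad\dot r=-\beta r+a(\phi)\tilde L(x).$$
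The phase $\phi$ is uniform and independent of the signal. The function $a\ge0$ is a smooth pulse of unit area near $\phi=0$, and $\tilde L\in[0,q-1]$ is a smoothed version of $L$. Polar coordinates with radius $1+r$ embed this system in the plane.

As the pulse and the smoothing become sharp, the stationary solution converges almost surely to
$$r_t=e^{-\beta\phi_t}\sum_{k\ge0}(q+1)^{-k}L(x_{t-\phi_t-k\delta}),\qquad0\le\phi_t<\delta .$$
The digit $q$ never occurs, so the expansion in base $q+1$ is unique. The limiting state at time $\tau$ thus determines $L(x_{t'})$ for a sampling time $t'\in(-\delta,0]$. This label equals $L(x_0)$ with probability tending to one as $\delta\to0$.

By lower semicontinuity of mutual information [16] and Fano's inequality, the supremum of $T$ is at least the conditional entropy of $L(x_0)$ given $x_\tau$. This entropy diverges as the partition is refined, because $K_\tau(x,\cdot)$ has no atoms. ∎

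## III. DISCUSSION

The second law of [1] certifies irreversibility through the backward transfer entropy. Theorem 1 shows that in the bivariate setting this certificate is at most $C_*$ nats per step, although the irreversibility itself is unbounded. The times at which it can be appreciable are limited by the signal alone. For an OU signal, Theorem 2 gives this limit up to constants.

Each structural hypothesis is needed. The discrete-time map $y_{t+\tau}=x_t$ has infinite $T$. A second response variable removes the bound, by Theorem 3. Feedback also removes it: the oscillator
$$dx=-(\gamma x+y)\,dt+\sqrt{2\gamma}\,dW_x,\qquad dy=(x-\gamma y)\,dt+\sqrt{2\gamma}\,dW_y$$
has $T=-\frac12\ln(1-e^{-\pi\gamma})$ at $\tau=\pi/2$, which diverges as $\gamma\to0$. Equation 1 is thus a necessary condition for a Bayesian network without feedback to be the causal representation of a model of the form of Eq. 3.

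Our results concern a single past sample, as in the definition of [1]. They do not bound versions of the backward transfer entropy that involve the whole past trajectory.

We have not optimized the constants, and the proof does not give a threshold useful in data analysis. The best value of $C_*$ is at least $0.842$ nats. We do not know whether any nonlinear model exceeds the supremum of the linear one.

## APPENDIX A: ESTIMATES ON THE SIGNAL

We prove Lemma 1.

(a) The function $t\mapsto p_t(\xi,\xi)$ is nonincreasing, since it is the squared $L^2(\mu)$ norm of $p_{t/2}(\cdot,\xi)$. For $t'>t$, stop the martingale $v\mapsto p_{t'-v}(x_v,\xi)$ at $H_\xi\wedge t$. This gives
$$p_{t'}(x,\xi)\ge p_{t'}(\xi,\xi)\,P_x(H_\xi\le t).$$
Integrate against $\mu(dx)$ and let $t'\downarrow t$.

(b) By reversibility we may draw $(x_t,x_0)$ as $(x,\xi)$, with $x\sim\mu$ and $\xi\sim K_t(x,\cdot)$. The quantile $v=K_t(x,(-\infty,\xi])$ is uniform on $[0,1]$. By path continuity, $P_x(H_\xi\le t)\ge\min(v,1-v)$. So this hitting probability is below $\sqrt\ell$ with probability at most $2\sqrt\ell$. The remaining part of the event has probability at most
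$$\iint\frac{\ell}{R_t(\xi)}\,\frac{P_x(H_\xi\le t)}{\sqrt\ell}\,\mu(dx)\mu(d\xi)=\sqrt\ell .$$

(c) Apply the spectral theorem to the function $p_{t/2}(\cdot,\xi)$, and then use (a):
$$E\big(p_t(x_0,\xi)-p_t(x_u,\xi)\big)^2\le2\sup_{\lambda\ge0}e^{-t\lambda}(1-e^{-u\lambda})\;p_t(\xi,\xi)\le\frac{u}{tR_t(\xi)} .$$
The total variation is $\int(p_t(x_0,\xi)-p_t(x_u,\xi))_+\,\mu(d\xi)$. By (b) and symmetry, the region $p_t(x_0,\xi)R_t(\xi)\le\ell$ contributes at most $3\sqrt\ell$ on average. On the rest, $1/R_t(\xi)\le p_t(x_0,\xi)/\ell$, so Cauchy-Schwarz bounds the contribution by $\sqrt{u/(t\ell)}$. Take $\ell=\sqrt{u/t}$.

(d) We use the fact that the maximum of a stationary process has no preferred location (compare [17]). Let $\mathcal M_t$ be the event that $\max x[t-\delta,t+\delta]$ exceeds $x_v$ whenever $\delta\le|v-t|\le1+\delta$. These events are disjoint for $t\in\{0,2\delta,4\delta,\dots\}\cap[0,1]$, so $P(\mathcal M_0)\le2\delta$.

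Let $\mathcal A$ be the event $\max x[0,\delta]>\max x[\delta,1+\delta]$. Given $x_0$, the event $\mathcal A$ and its mirror image in time are independent and equally likely. Together they imply $\mathcal M_0$. By Jensen's inequality, $P(\mathcal A)^2\le2\delta$. Adding the same estimate for minima proves (d). ∎

## APPENDIX B: ERASURE OF A SWEPT SEGMENT

We prove Lemma 3. Write $\mathcal C$ for the event $x[0,\Delta]\subset x[\Delta,2]$.

*Step 1: the region that remembers a word.* For a fixed word $\omega$ define
$$V(\omega,z)=\int_0^5E_z\,\Pi(\omega,Z,s)\,ds,\qquad S(\omega)=\{z:V(\omega,z)>m^{30}\}.$$
The function $V$ is continuous in $z$. Now let $\omega$ be the word of the actual trajectory $Z$.

Let $Z'$ start from the same $z_0$ and be conditionally independent of $Z$. There is no feedback, so given $Z'$ the word $\omega$ is a Markov chain with kernel $K_\delta$. The defining inequality of a test then gives $E\,\Pi(\omega,Z',s)\le1$ for every $s$.

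Let $\sigma'$ be the first time at which $V(\omega,z'_t)\ge m^{30}$. By the strong Markov property,
$$m^{30}P(\sigma'\le3)\le E\int_0^8\Pi(\omega,Z',s)\,ds\le8 .$$
Therefore
$$P\big(Z'\text{ visits }S(\omega)\text{ during }[0,3]\big)\le8m^{-30}. \tag{B1}$$

Next let $\sigma$ be the first time $t\ge\Delta$ at which $z_t\notin S(\omega)$, and put $\mathcal S=\{\sigma>3\}$. Outside $\mathcal S$ we have $s-\sigma\in[0,5]$, and the density of $s$ is at most $m$. The strong Markov property gives
$$E[\Pi(\omega,Z,s);\mathcal S^c]\le m\,E[V(\omega,z_\sigma);\mathcal S^c]\le m^{31}.$$
Hence $P(\Pi>m^{32},\mathcal S^c)\le1/m$. It remains to show that $P(\mathcal C\cap\mathcal S)\le20/m$.

*Step 2: rounding the range.* The function $\xi\mapsto E_{x_0}e^{-H_\xi}$ is continuous [14], and it decreases from $1$ to $0$ on each side of $x_0$. Define points $a_k\le x_0\le b_k$, for $k=0,\dots,m^2$, by
$$E_{x_0}e^{-H_{a_k}}=E_{x_0}e^{-H_{b_k}}=e^{-k/m}.$$
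The signal reaches $b_{m^2}$ by time $1$ with probability at most $e^{1-m}\le1/m$. By the strong Markov property, $E_\xi e^{-H_{b_k}}\ge e^{-1/m}$ for $\xi\in[b_{k-1},b_k]$. For such $\xi$,
$$P_\xi(H_{b_k}>1)\le\frac{1-e^{-1/m}}{1-e^{-1}}\le\frac2m .$$
The same estimates hold on the left.

Let $[a,b]$ be the smallest interval $[a_k,b_{k'}]$, with $k,k'\ge1$, that contains $x[0,\Delta]$. Let $\mathcal C'$ be the event that this interval exists and lies in $x[\Delta,3]$. On $\mathcal C$, the signal returns to each end of $x[0,\Delta]$ at a stopping time in $[\Delta,2]$. Applying the last estimate at these two times gives
$$P(\mathcal C\setminus\mathcal C')\le6/m .$$

*Step 3: spanning a strip is unlikely.* For each of the $m^4$ possible intervals $[a,b]$, define $b=b^{(1)}<\dots<b^{(m)}$ by
$$P_b(H_{b^{(l)}}<H_a)=1-\frac{l-1}m .$$
These points exist because the scale function is onto $\mathbb R$. Define $a=a^{(1)}>\dots>a^{(m)}$ symmetrically. The vertical strips over $[a,b^{(l)}]$ and $[a^{(l)},b]$ form a family of at most $2m^5$ strips, determined by $x_0$.

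Say that the initial path $\alpha=(z_t)_{0\le t\le\Delta}$ *spans* a strip $\Sigma$ if both of the following hold:

- $\alpha$ lies in $\Sigma$;
- for each side of $\Sigma$, the continuation of $\alpha$ has conditional probability at least $m^{-2}$ of reaching that side by time $3$ without leaving $\Sigma\cap S(\omega)$.

Fix a strip of the family and let $\eta=P(\alpha\text{ spans }\Sigma\,|\,z_0)$. Given $z_0$, draw three independent initial paths $\alpha_i$, with words $\omega_i$. Give each of them two independent continuations. With conditional probability at least $(\eta m^{-4})^3$, all three paths span $\Sigma$, the first continuation of each succeeds on the left, and the second succeeds on the right.

On this event, the two continuations of $\alpha_i$, stopped at the sides, form a curve $\Gamma_i\subset\Sigma\cap S(\omega_i)$ that meets both sides. By Lemma 2, for some $j\ne i$, the path $\alpha_j$ followed by one of its continuations visits $S(\omega_i)$ by time $3$. There are twelve such possibilities, and Eq. B1 applies to each. Hence
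$$m^{-12}E\eta^3\le96\,m^{-30},\qquad\text{so}\qquad E\eta\le5m^{-6}.$$
The probability that some strip of the family is spanned is therefore at most $10/m$.

*Step 4: without a spanned strip the memory is lost.* Condition on an initial path for which $[a,b]$ exists and no strip is spanned. Let $\mathcal E_l$ be the event that, after time $\Delta$, the highest of the points $b^{(1)},\dots,b^{(m)}$ reached before $a$ is $b^{(l)}$. Since $x_\Delta\in[a,b]$, each $\mathcal E_l$ has conditional probability at most $1/m$.

Suppose that $\mathcal E_l\cap\mathcal C'\cap\mathcal S$ had conditional probability at least $m^{-2}$ for two indices $l<l'$. Paths in the first event reach $a$ before $b^{(l')}$, and paths in the second reach $b^{(l')}$ before $a$. Both do so by time $3$ and within $S(\omega)$. The strip over $[a,b^{(l')}]$ would then be spanned, contrary to assumption.

So there is at most one such index. The part of $\mathcal C'\cap\mathcal S$ on which $b$ is reached before $a$ has conditional probability at most $1/m+m\cdot m^{-2}=2/m$. The part on which $a$ is reached first is treated symmetrically.

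Adding Steps 2–4 gives $P(\mathcal C\cap\mathcal S)\le(6+10+4)/m$. ∎

## APPENDIX C: THE ORNSTEIN-UHLENBECK SIGNAL

We prove Theorem 2, with the signal normalized to unit variance. For bounded $\theta$, Eq. 2 follows from Theorem 1 and Eq. 8. We therefore assume that $\theta$ is large.

### 1. Records

Functions of two parts of the signal separated by a time $t$ have correlation at most $e^{-t/t_{rel}}$. Let $\delta\ge t_{rel}$ and $u=P(\max x[0,\delta]>b)$. Then
$$P(\max x[0,t]\le b)\le(1-u/2)^{\lfloor t/2\delta\rfloor}. \tag{C1}$$

This is the usual bound for walks on expanders [18]. The pieces of signal over $[2k\delta,(2k+1)\delta]$ form a stationary Markov chain, whose transition operator has norm below $1/2$ on centred functions. The operator is thus the average of the projection on constants and a contraction. Restricted to a set of probability $1-u$, it has norm at most $1-u/2$. Iteration gives Eq. C1.

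Now choose the unit of time so that $\tau=3$, and put $n=\lfloor\theta/3\rfloor$. Then $\delta=1/n\ge t_{rel}$. The variable $\max x[-\delta,0]$ has a continuous law. Divide its range into $n$ equally likely intervals, and compare it with $\max x[\frac12,1]$. Equation C1, the correlation bound, and the symmetry between maxima and minima give
$$\rho_n\le2\sum_{l=0}^{n-1}\Big[\frac1n\Big(1-\frac l{2n}\Big)^{\lfloor n/4\rfloor}+e^{-n/2}\Big]\le\frac Cn. \tag{C2}$$

### 2. Upper bound

Keep $\tau=3$, and let $I=I(x_0;z_3)\ge T$. Combining Eq. 6 with Eq. 7 at smoothing time $1/\lceil u^{-1/2}\rceil$ gives
$$\|\mathsf P^{3+u}-\mathsf P^3\|\le Cu^{1/10}\qquad(0<u\le1). \tag{C3}$$

The density of $\mathsf P$ with respect to $\mu\otimes\nu$ is $r=e^{T^{st}}p_3(x_0,x_3)$. We have $E\,p_3(x_0,x_3)=(1-e^{-2\theta})^{-1}\le2$. So Eq. 5 gives $\mathsf P(\ln r>\lambda)\le Ce^{-\lambda/24}$, and in particular $I<\infty$. Truncating $r$ at $n^{24}$ lowers $\mathsf P(\ln r)=I$ by at most $C/n$.

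Approximate $\min(r,n^{24})+1/n$ by a continuous function $w(\xi,z)$ such that
$$\frac1n\le w\le2n^{24},\qquad(\mu\otimes\nu)(w)\le1+\frac2n,\qquad\mathsf P(\ln w)\ge I-\frac Cn .$$
By Eq. C3, for every $s\in J=[3,3+n^{-13}]$,
$$E\ln w(x_0,z_s)\ge I-C/n. \tag{C4}$$

Nelson's theorem [19] states that $\|K_\delta\psi\|_{L^4(\mu)}\le\|\psi\|_{L^2(\mu)}$ whenever $e^{-2\delta/t_{rel}}\le1/3$. This condition holds here. Apply the Donsker-Varadhan inequality [16] conditionally on $z_s$, and then Nelson's theorem to $\psi=\sqrt w(\cdot,z_s)$:
$$4E\ln K_\delta\sqrt w\,(x_{-\delta},z_s)\le I(x_{-\delta};z_s)+2E\ln\!\int w(\xi,z_s)\mu(d\xi)\le I+\frac4n. \tag{C5}$$
The last step uses data processing, since $s+\delta\ge3$, and Jensen's inequality.

The function $f=\sqrt w(\xi',z)/K_\delta\sqrt w(\xi,z)$ is a test, and $f\le n^{13}$. By Eqs. C4 and C5,
$$E\ln f(x_{-\delta},x_0,z_s)\ge I/4-C/n\qquad(s\in J).$$
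Proposition 1 with $N=n^{13}$ and Eq. C2 now give $I\le C\ln n/n$. This is the upper bound in Eq. 2.

### 3. Lower bound

Now take $t_{rel}=1$, so that $\tau=\theta$. Choose $b$ with $P(\max x[0,\tau]\le b)=1/2$. Equation C1 with $\delta=1$ gives $P(x_0>b)\le C/\tau$. Hence $b\ge\sqrt{\ln\tau}$ for large $\tau$.

The stationary solution of Eq. 9 is
$$y_\tau=\int_0^\infty\exp\Big(-k\int_{\tau-v}^\tau(x_t-b)_+\,dt\Big)dv .$$
As $k\to\infty$ it decreases almost surely to the age $A=\inf\{v\ge0:x_{\tau-v}>b\}$. By lower semicontinuity of mutual information,
$$T^*(\tau)\ge I(x_0;A)-I(x_0;x_\tau),\qquad I(x_0;x_\tau)\le e^{-2\tau}.$$

We have $P(A\ge\tau)=1/2$. The correlation bound gives $P(A\ge3\tau)\le(1+e^{-\tau})/4$. So $P(\tau\le A<3\tau)\ge1/5$. By stationarity, $P(t\le A<t+1)$ is nonincreasing in $t>0$. Therefore
$$P(\tau-1\le A<\tau)\ge\frac1{5\lceil2\tau\rceil}.$$

On this event, the strong Markov property of the reversed signal gives $E[x_0|A]=be^{-(\tau-A)}\ge b/e$. The relative entropy of a law with respect to the standard Gaussian is at least half its squared mean. Hence
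$$I(x_0;A)\ge\frac{b^2}{10e^2\lceil2\tau\rceil}\ge c\,\frac{\ln\tau}\tau ,$$
which proves the lower bound in Eq. 2. ∎
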